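# Linear Matroid Parity Is in Quasi-NC, and Testing Optimality Is in NC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perfect matching and linear matroid intersection have deterministic parallel algorithms of polylogarithmic depth and quasi-polynomial size. We prove the same for their common generalization, linear matroid parity, over the rationals or a fixed finite field and with polynomially bounded integer weights. The algorithm uses an explicit family of $n^{O(\log n)}$ weight functions which isolates a solution of every feasible instance with $n$ lines, over every field. Over the rationals or a fixed finite field, we also show that optimality of a given parity base can be tested in NC, even for weights written in binary. Both results follow from a recursive decomposition of the extreme rays of the active cones of the parity polytope, which we derive from the duality theorem of Iwata and Kobayashi.

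*Keywords:* matroid parity, active cone, isolation, parallel algorithms.

## 1. Introduction

Let $A$ be a matrix over a field $K$ whose columns are partitioned into $n$ pairs, called *lines*. A *parity base* is a set of lines whose columns form a nonsingular square submatrix with all the rows of $A$. The linear matroid parity problem asks for a parity base, or for one of minimum weight. It contains perfect matching in general graphs and the intersection of two linear matroids. Lovász [13] solved the unweighted problem in polynomial time, and Iwata and Kobayashi [11] solved the weighted one. The convex hull $P(A)$ of the characteristic vectors of the parity bases is the *parity polytope*.

For small weights the problem has fast randomized parallel algorithms [12, 16]. Their search version uses the isolation lemma [15], by which random weights make the optimum unique. Fenner, Gurjar and Thierauf [7] derandomized this lemma for bipartite matching. This placed bipartite matching in quasi-NC, the class of problems with uniform circuits of quasi-polynomial size and polylogarithmic depth. It has since been placed in NC [5]. Gurjar and Thierauf [10] obtained quasi-NC for linear matroid intersection, and Svensson and Tarnawski [19] for matching in general graphs, with weights of size $n^{O(\log^2 n)}$. Gurjar, Oki and Raj [9] treated the fractional relaxation of linear matroid parity and left the problem itself open.

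We approach it through the local structure of $P(A)$. The constraints of a polytope which are tight at a vertex define its *active cone* there. Eisenbrand and Ventura [6] gave a compact linear formulation for the active cones of the perfect matching polytope, although the polytope itself has none [17]. Their idea was to attach each active odd cut to the one matching edge that crosses it. They asked whether this local view helps for other problems; see also [20]. We use it to obtain a recursive description of the extreme rays of the active cones of $P(A)$, with two consequences.

First, there is an explicit family of $n^{O(\log n)}$ weight functions, with values at most $n^{O(\log n)}$, which isolates a vertex in every nonempty face of every parity polytope with $n$ lines (Theorem 3.1). Over $\mathbb Q$ or a fixed finite field, linear matroid parity with polynomially bounded integer weights is therefore in quasi-NC (Corollary 3.2). Second, over the same fields, the facial optimality test of [6] can be carried out for parity bases in NC, for arbitrary integer weights in binary (Theorem 4.1).

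The only deep result we use is the duality theorem of [11]. Several other ideas are borrowed. Refining a weight function in logarithmically many rounds comes from [7], and bounding the survivors of a round by a dimension comes from basis isolation [1]. Keeping a minimum weight basis of partial solutions is the rank-based method of [3], and the balanced cutting of a tree goes back to Brent [4]. The new ingredient is Theorem 2.3, which makes these methods applicable to matroid parity.

## 2. A decomposition of the extreme rays

Let $A\in K^{r\times V}$ and let $L$ be the set of its $n\ge 2$ lines. We assume that a parity base exists, so $r\le 2n$. Elements of $V$ are called *points*. For a set $Z$ of pairs of points, $V(Z)$ is their union. For $Z\subseteq L$, the matrix $A[Z]$ consists of the columns $V(Z)$, in a fixed order. Logarithms have base 2.

A *bordered determinant* is a function of the form

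$$
\varphi(Z)=\det\begin{pmatrix}A[Z]&E\\ R[Z]&Q\end{pmatrix},\qquad Z\subseteq L,
$$

where $R\in K^{a\times V}$, $E\in K^{r\times b}$ and $Q\in K^{a\times b}$ are fixed and $a+b\le4$. Its value is zero if the matrix is not square. It is *elementary* if $Q=0$, the rows of $R$ are distinct unit vectors in increasing order, and so are the columns of $E$. There are at most

$$D=(4n+1)^4$$

elementary bordered determinants. The vector $\tau(Z)$ of their values is the *signature* of $Z$. Up to sign, it lists the minors of $A[Z]$ obtained by deleting at most four rows and columns in total.

**Observation 2.1.** *Every bordered determinant is a linear function of the signature.*

*Proof.* By linearity in the last $a$ rows, we may assume that each row of $(R\ Q)$ is a unit vector. If its nonzero entry lies in $Q$, expand along this row. This removes a row and a column of the border. The sign does not depend on $Z$, since $A[Z]$ has an even number of columns. Thus we may assume $Q=0$, and linearity in the columns of $E$ finishes the proof. ∎

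Given $w\in\mathbb Q^L$, call $Z\subseteq L$ *leading* if $\tau(Z)$ is not in the span of the vectors $\tau(Z')$ with $w(Z')<w(Z)$. Leading sets of pairwise different weights have linearly independent signatures. Together with Observation 2.1, this gives the following.

**Observation 2.2.** *The leading sets have at most $D$ different weights. If a bordered determinant is nonzero at $Z$ and vanishes on all lighter sets, then $Z$ is leading.*

Let $B$ be a parity base of minimum weight. A set $Y\subseteq L$ has *level* $0$ if $|Y|\le1$. It has *level* $k+1$ if either $|Y|\le 1$, or $B\triangle Y$ is leading and $Y$ is the disjoint union of three sets of level $k$. These sets may be empty, so level $k$ implies level $k+1$. Levels depend on $w$ and $B$. Put

$$h=2\lceil\log n\rceil+1 .$$

**Theorem 2.3.** *Let $B$ and $B\triangle X$ be different parity bases of minimum weight for $w\in\mathbb Q^L$. Assume that*

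$$w(B\triangle Y)\ne w(B)\qquad\text{for all }\emptyset\ne Y\subsetneq X. \tag{1}$$

*Then $X-z$ has level $h-1$ for every $z\in X$, and $X$ has level $h$.*

As we shall see in Section 3, every edge of $P(A)$ satisfies the hypothesis for a suitable $w$. The rest of this section proves the theorem.

### The dual certificate

Write $A[B]^{-1}A=(I\ C)$. The rows of $C$ are indexed by $V(B)$ and its columns by $V\setminus V(B)$. A *certificate* for $B$ consists of the following data.

- A tree with $O(n)$ edges, with a length $q_i\ge0$ on each edge $i$. Each line is placed, with both its points, at a node. Each tree edge $i$ has two new points, one at each end. They form the *dummy pair* $i$. The set of new points is $T$, and $d(u,v)$ is the tree distance between two points.
- A set $B^*$ consisting of $V(B)$ and one point of each dummy pair, and a matrix $C^*$ over $K$ with rows $B^*$ and columns $(V\cup T)\setminus B^*$. Its nonzero entries define a bipartite graph $\Gamma$ on $V\cup T$. We write $C^*[U]$ for the submatrix whose rows and columns lie in $U$.
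- A function $\pi:V\cup T\to\mathbb R$.

Deleting a tree edge $i$ leaves two subtrees, the *sides* of $i$. The data must satisfy four conditions.

- **(D1)** $C^*[T]$ is nonsingular, and its Schur complement in $C^*$ is $C$.
- **(D2)** Each dummy pair $i$ is an edge of $\Gamma$. All other neighbours of a point of $i$ lie on the same side of $i$ as that point.
- **(D3)** For a line $\ell=\{u,v\}$, the sum $\pi(u)+\pi(v)$ equals $w(\ell)$ if $\ell\notin B$ and $-w(\ell)$ if $\ell\in B$.
- **(D4)** $\pi(u)+\pi(v)\ge d(u,v)$ for every edge $uv$ of $\Gamma$, with equality for dummy pairs.

**Theorem 2.4** (Iwata and Kobayashi [11]). *Over any field, some minimum weight parity base has a certificate.*

These are the invariants with which their algorithm terminates. Our tree is the tree of their laminar family of blossoms, and a dummy pair consists of the bud and the tip of a blossom. In terms of their potential $p$, we have $\pi=-p$ on $B^*$ and $\pi=p$ elsewhere. Conditions (D1) and (D2) are their (BT1) and (BT2). Conditions (D3) and (D4) are their (DF1)–(DF3). In the language of [6], a tree edge is an active odd cut, and its dummy pair is the matching edge to which the cut is attached.

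**Lemma 2.5.** *Every minimum weight parity base $B$ has a certificate in which all $q_i$ are positive.*

*Proof.* For rational $\varepsilon>0$, the base $B$ is the unique optimum for $w-\varepsilon\chi^B$, and so has a certificate for this weight. There are finitely many choices for the tree, the placement, $B^*$ and $\Gamma$. One choice occurs for arbitrarily small $\varepsilon$. Fix it, together with one matrix $C^*$ that realizes it. Then (D3), (D4) and $q\ge0$ form a linear system in the weight, $\pi$ and $q$. Its projection onto the weight is closed, and therefore contains $w$.

Now suppose that $q_i=0$. Let $u_0$ be the row and $v_0$ the column of the dummy pair $i$. Delete these two points, contract the tree edge $i$, and replace each remaining entry by

$$C^*_{uv}-C^*_{uv_0}C^*_{u_0v}/C^*_{u_0v_0}.$$

Conditions (D1) and (D3) persist, since Schur complements can be taken in stages. An entry $uv$ changes only if $uv_0$ and $u_0v$ are edges. In that case $\pi(u_0)+\pi(v_0)=d(u_0,v_0)=0$ gives

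$$\pi(u)+\pi(v)\ge d(u,v_0)+d(u_0,v)\ge d(u,v),$$

so (D4) persists.

For (D2), note that $u$ lies on the side of $i$ containing $v_0$, and $v$ lies on the other side. Suppose that $u$ belongs to a dummy pair $j$. Then $v_0$, and hence the tree edge $i$, lies on the side of $j$ containing $u$. So does $v$, which lies beyond $i$ as seen from $j$. In particular $v$ is not the partner of $u$. The case where $v$ is a dummy point is symmetric. Thus (D2) persists, and we can repeat the step until all lengths are positive. ∎

Fix such a certificate. For $Y\subseteq L$ and $S\subseteq V(Y)\cup T$, put

$$U(Y,S)=(V(Y)\cup T)\setminus S.$$

The certificate may be very different for different weights. The next lemma expresses the minors we need in terms of the signature, which depends on $A$ alone.

**Lemma 2.6.** *For every $S\subseteq V\cup T$ with $|S|\le4$ there is a bordered determinant $\varphi_S$ with the following property: $\varphi_S(B\triangle Y)\ne0$ if and only if $S\subseteq V(Y)\cup T$ and $C^*[U(Y,S)]$ is nonsingular. One can take $\varphi_\emptyset(Z)=\det A[Z]$.*

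*Proof.* Let $T_1=T\setminus B^*$. By (D1), row operations turn $(I\ C^*)$ into

$$A'=\begin{pmatrix}A&0&*\\ *&I&*\end{pmatrix},$$

with column blocks $V$, $T_1$ and $T\cap B^*$. Let $Z=B\triangle Y$, and suppose first that $S\subseteq V(Y)\cup T$. The matrix $C^*[U(Y,S)]$ is nonsingular exactly when

$$B^*\triangle U(Y,S)=(V(Z)\cup T_1)\triangle S$$

is a column basis of $A'$.

Delete the unit columns $T_1\setminus S$ together with their rows. What remains has the rows of $A$ and one more row for each point of $S\cap T_1$. Its columns are $V(Z)\setminus S$ and $S\cap B^*$. Instead of omitting a column $v\in S\cap V(Z)$, keep it and append a row that is $1$ in this column and $0$ elsewhere. The result is a border of $A[Z]$ with one row for each point of $S\setminus B^*$ and one column for each point of $S\cap B^*$. This border does not depend on $Z$, and it defines $\varphi_S$.

Finally, suppose that some $v\in S\cap V$ is not in $V(Y)$. The bordered matrix then has a zero row if $v\notin B^*$, and a repeated column if $v\in B^*$. ∎

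An edge of $\Gamma$ *crosses* $i$ if its ends lie on different sides of $i$. A matching is *tight* if all its edges satisfy (D4) with equality and no tree edge is crossed by two of them. For $|S|$ even, put

$$\mu(S)=w(B)+\pi(S)-\sum q_i ,$$

where the sum is over the tree edges with an odd number of points of $S$ on each side.

**Lemma 2.7.** *Let $N$ be a perfect matching of $\Gamma[U(Y,S)]$.*

*(a) We have $w(B\triangle Y)\ge\mu(S)$, with equality if and only if $N$ is tight.*

*(b) Let $i\notin N$ be a dummy pair disjoint from $S$. Then each side of $i$ contains a line of $Y$ or a point of $S$.*

*Proof.* (a) Let $n_i$ be the number of edges of $N$ crossing $i$. By (D3) and (D4),

$$w(B\triangle Y)-w(B)+\sum_i q_i-\pi(S)=\pi(U(Y,S))\ge\sum_i q_in_i .$$

Each side of $i$ contains an odd number of points of $V(Y)\cup T$. So $n_i$ is odd exactly when each side contains an even number of points of $S$. The claim follows, since all $q_i$ are positive.

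(b) Take the point of $i$ on the given side and follow its edge in $N$. By (D2) we stay on this side. If we reach a line, or a dummy pair that meets $S$, we are done. Otherwise we reach a dummy pair $j\notin N$ disjoint from $S$. By (D2), the other point of $j$ lies on a side of $j$ that is properly contained in the given side of $i$. Induction on the size of the side completes the proof. ∎

### Cutting an alternating cycle

Let $X$ be as in Theorem 2.3. Let $\hat X$ consist of the lines of $X$ and of those dummy pairs that have lines of $X$ on both sides. We refer to all elements of $\hat X$ as *pairs*.

**Lemma 2.8.** *Every perfect matching $N$ of $\Gamma[V(X)\cup T]$ is tight and contains all dummy pairs outside $\hat X$. Its other edges form a single alternating cycle with the pairs of $\hat X$.*

*Proof.* Since $w(B\triangle X)=w(B)=\mu(\emptyset)$, the first sentence follows from Lemma 2.7.

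A line is never an edge of $\Gamma$. Hence $N$, the lines of $X$ and the dummy pairs outside $N$ form alternating cycles that cover $X$. Let $Y$ be the set of lines on one of them. The edges of $N$ on this cycle, together with all dummy pairs off the cycle, form a perfect matching of $\Gamma[V(Y)\cup T]$. By Lemma 2.7, $Y\neq\emptyset$ and $w(B\triangle Y)-w(B)\ge0$. Summed over the cycles, these differences give zero, so each is zero. By (1), there is only one cycle.

If $i\in\hat X$ is a dummy pair, the cycle crosses $i$ at least twice. Only one edge of $N$ crosses $i$, so the pair $i$ lies on the cycle. ∎

Let $\mathcal N$ be the set of perfect matchings of $\Gamma[V(\hat X)]$. We regard each $N\in\mathcal N$ as completed by the dummy pairs outside $\hat X$. The matrix $C^*[V(X)\cup T]$ is nonsingular by Lemma 2.6. By Lemma 2.8, so is $C^*[V(\hat X)]$. The matchings in $\mathcal N$ are the nonzero terms of its determinant. These terms may cancel, so we have to cut all of them in a consistent way.

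Fix $z\in X$ and root the tree at the node of $z$. Let $a_0$ be a point of $z$ and let $R_0=\hat X-z$. For a dummy pair $i\in\hat X$, let $a_i$ be its point farther from the root. Let $R_i$ be the set of pairs of $\hat X-i$ on the side of $a_i$.

Each $R_i$, including $R_0$, is partitioned into *blocks*. These are the singletons $\{\ell\}$ for the lines $\ell\in R_i$ at the node of $a_i$, and the sets $R_j+j$ for the dummy pairs $j\in R_i$ whose tree edge starts at that node.

Now take $N\in\mathcal N$. A nonempty proper subset of $\hat X$ is an *interval* if its pairs are consecutive on the cycle. Equivalently, exactly two edges of $N$ leave its points. The cycle crosses each tree edge $i\in\hat X$ exactly twice, once along the pair $i$. So $R_i$ and $R_i+i$ are intervals, and the edge of $N$ at $a_i$ leads into $R_i$. The set $R_0$ is also an interval, and the edge at $a_0$ leads into it.

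Starting from $a_i$, the cycle therefore runs through the blocks of $R_i$ one after another. A *prefix* is the union of the first few of them. Thus a union of blocks of $R_i$ is a prefix exactly when it is an interval and one of the two edges leaving it ends at $a_i$.

The *segments* of $N$ are the singletons in $R_0$, the sets $R_i+i$, and all prefixes. They are the nodes of a binary tree with root $R_0$. The children of $R_i+i$ are $\{i\}$ and $R_i$. The children of a prefix with at least two blocks are its last block and the preceding prefix. From the description of prefixes we obtain:

$(*)$ *Whether a set $J\subseteq R_0$ is a segment of $N$ depends only on the edges of $N$ that leave $V(J)$.*

A *piece* of $N$ is a nonempty set $\Pi=J\setminus J'$, where $J$ is a segment and the *hole* $J'\subseteq J$ is either empty or a segment with at least two pairs. The *terminals* of $\Pi$ are the points of $V(\Pi)$ that $N$ matches to points outside $V(\Pi)$. There are at most four, since $\Pi$ is a union of at most two intervals. A piece with terminal set $S$ is *nonsingular* if $C^*[V(\Pi)\setminus S]$ is nonsingular. The empty matrix counts as nonsingular.

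**Lemma 2.9.** *If $\Pi$ is a nonsingular piece and $Y=\Pi\cap L$, then $B\triangle Y$ is leading.*

*Proof.* We first show that for every dummy pair $i\notin\Pi$, the set $V(\Pi)$ lies on one side of $i$. If $i\notin\hat X$, the whole cycle does, because the pair $i$ is the only edge of $N$ that crosses $i$.

If $i\in\hat X$, consider the segment $R_i+i$. The claim is clear if this segment is disjoint from $\Pi$ or contains $J$. Otherwise it is contained in $J$ but not in $J'$. Since $i\notin\Pi$, we get $i\in J'$, and so $J'\subsetneq R_i+i$. The children of $R_i+i$ are $\{i\}$ and $R_i$, so $J'=\{i\}$. This was excluded.

Let $S$ be the set of terminals. By Lemma 2.7(b), every perfect matching of $\Gamma[U(Y,S)]$ contains all dummy pairs outside $\Pi$. Hence $\det C^*[U(Y,S)]$ is a nonzero multiple of $\det C^*[V(\Pi)\setminus S]$. Lemma 2.6 gives $\varphi_S(B\triangle Y)\ne0$.

The edges of $N$ inside $V(\Pi)$, together with the dummy pairs outside $\Pi$, form a perfect matching of $\Gamma[U(Y,S)]$. This matching is tight. Indeed, a tree edge $i\in\Pi$ is crossed at most once because $N$ is tight, and a tree edge $i\notin\Pi$ is crossed only by its own pair. So $w(B\triangle Y)=\mu(S)$.

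By Lemmas 2.6 and 2.7(a), every set on which $\varphi_S$ is nonzero has weight at least $\mu(S)$. Now apply Observation 2.2. ∎

The *size* of a set of pairs is the number of lines in it.

**Lemma 2.10.** *A nonsingular piece $\Pi$ of size $s\ge2$ is the disjoint union of at most three nonsingular pieces, possibly of another matching in $\mathcal N$. If $\Pi$ has no hole, they all have size at most $s/2$. Otherwise, they all have size at most $s/2$ except possibly one, which has no hole.*

*Proof.* Let $\Pi=J\setminus J'$ be a piece of $N$ with terminal set $S$. Let $\mathcal N'\subseteq\mathcal N$ consist of the matchings that agree with $N$ on all edges not contained in $V(\Pi)$. They correspond bijectively to the nonzero terms of $\det C^*[V(\Pi)\setminus S]$. By $(*)$, the set $\Pi=J\setminus J'$ is a piece of each of them.

For $N'\in\mathcal N'$, let $H$ be its smallest segment such that $J'\subseteq H\subseteq J$ and $H\setminus J'$ has size greater than $s/2$. The segments with these properties form a chain, so $H$ is unique. It contains at least two lines. Let $H_1$ and $H_2$ be its children, with $J'\subseteq H_1$. If $J'=\emptyset$, order the children by any fixed order on sets. The nonempty sets among

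$$J\setminus H,\qquad H_1\setminus J',\qquad H_2$$

are pieces of $N'$. They partition $\Pi$ and have the required sizes. Call them the *parts*. Let $F$ be the set of edges of $N'$ that join different parts, and call $(H,H_1,H_2,F)$ the *type* of $N'$.

Consider any $N''\in\mathcal N'$ whose edges between these parts are exactly $F$. Each part is contained in or disjoint from each of $H$, $H_1$ and $H_2$. So $N'$ and $N''$ have the same edges leaving these three sets. By $(*)$, they are segments of $N''$. As $H=H_1\cup H_2$, they are again a node and its two children. The size conditions are unchanged, so $N''$ has the same type as $N'$.

The matchings of a given type are therefore obtained by choosing, independently in each part, an arbitrary perfect matching of its non-terminal points. Their terms in $\det C^*[V(\Pi)\setminus S]$ add up to

$$\pm\prod_{e\in F}C^*_e\cdot\prod_{\text{parts }\Pi'}\det C^*[V(\Pi')\setminus S'],$$

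where $S'$ is the terminal set of $\Pi'$. The whole determinant is nonzero, so this product is nonzero for some type. ∎

*Proof of Theorem 2.3.* Group the terms of $\det C^*[V(\hat X)]$ according to their two edges at $z$. Some group has a nonzero sum, so $R_0$ is a nonsingular piece of some $N\in\mathcal N$.

We claim that the lines of a nonsingular piece of size at most $2^k$ form a set of level $2k$. This is trivial for size at most one, and we use induction on $k$. For a piece without a hole, Lemmas 2.9 and 2.10 give level $2k-1$. For a piece with a hole, the same lemmas then give level $2k$.

Hence $X-z$ has level $h-1$. The set $B\triangle X$ is leading, since $\det A[Z]$ is nonzero there and vanishes on all lighter sets. So $X=(X-z)\cup\{z\}$ has level $h$. ∎

## 3. Computing minimum weight parity bases

Let $L=\{\ell_1,\dots,\ell_n\}$. Put $t=96(n+1)D^6$, let $\rho$ be the $t$-th prime, and let $\beta=2n\rho$. These numbers are polynomial in $n$. For a prime $p$, define $u_p(\ell_j)=5^j\bmod p$. Our family of weight functions is

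$$\mathcal W_n=\Big\{\sum_{k=1}^h\beta^{\,h-k}u_{p_k}\ :\ p_1,\dots,p_h\le\rho\text{ prime}\Big\}.$$

It has $n^{O(\log n)}$ members. Each member gives every subset of $L$ a nonnegative weight below $\beta^h=n^{O(\log n)}$.

**Theorem 3.1.** *Let $A$ be a matrix over any field, with $n\ge2$ lines and at least one parity base, and let $c\in\mathbb Z^L$. There is $W\in\mathcal W_n$ such that exactly one parity base minimizes $\beta^hc+W$. This base also minimizes $c$.*

*Proof.* We choose the primes one at a time, setting $W_0=c$ and $W_{k+1}=\beta W_k+u_{p_{k+1}}$. Say that $w$ *refines* $w'$ if $w'(Z)<w'(Z')$ implies $w(Z)<w(Z')$ for all $Z,Z'\subseteq L$. Then $W_{k+1}$ refines $W_k$. If $w$ refines $w'$, then a set that is leading for $w$ is leading for $w'$, and a $w$-minimum parity base is $w'$-minimum.

Let $\mathcal P_k$ be the set of all vectors $\chi^{B\triangle Y}-\chi^B$ for which there is a rational $w$ refining $W_k$ such that $B$ is a $w$-minimum parity base and $Y$ has level $k$ with respect to $w$ and $B$. Both $w$ and $B$ vary in this definition. We show that the primes can be chosen so that

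$$|\mathcal P_k|\le2D\ \text{ for all }k\ge 0,\qquad\text{and}\qquad y\mapsto W_k^Ty\ \text{ is injective on }\mathcal P_k\text{ for all }k\ge1. \tag{2}$$

The set $\mathcal P_0$ contains only zero and signed unit vectors, so $|\mathcal P_0|\le2n+1$. Suppose that $|\mathcal P_k|\le2D$. Let $\mathcal C$ be the set of vectors in $\{0,\pm1\}^L$ that are sums of three members of $\mathcal P_k$. Then $|\mathcal C|\le8D^3$. By the definition of levels, $\mathcal P_{k+1}\subseteq\mathcal C$ for every choice of $p_{k+1}$.

We separate the members of $\mathcal C$ by the hashing argument of [8]. For distinct $y,y'\in\mathcal C$, the integer $\sum_j(y_j-y'_j)5^j$ is nonzero and has absolute value below $5^{n+1}$. It thus has fewer than $3(n+1)$ prime divisors. There are at most $32D^6$ pairs, so some prime $p_{k+1}\le\rho$ divides none of these integers. For this prime,

$$0<|u_{p_{k+1}}^T(y-y')|<\beta,$$

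and hence $W_{k+1}^Ty\ne W_{k+1}^Ty'$. This proves injectivity on $\mathcal P_{k+1}$.

Next, let $y=\chi^{B\triangle Y}-\chi^B\in\mathcal P_{k+1}$ with $|Y|\ge2$. Then $B\triangle Y$ is leading for $W_{k+1}$, and

$$W_{k+1}^Ty=W_{k+1}(B\triangle Y)-W_{k+1}(B).$$

The first term takes at most $D$ values by Observation 2.2. The second is the minimum weight of a parity base, whichever $B$ is used. By injectivity, $|\mathcal P_{k+1}|\le D+2n+1\le2D$. This proves (2).

Now suppose that several parity bases minimize $W_h$. The optimal face of $P(A)$ then has an edge, with ends $B$ and $B\triangle X$. Put $y=\chi^{B\triangle X}-\chi^B$. The weights for which both ends are optimal form a rational polyhedral cone. It contains $W_h$ and has full dimension in the hyperplane $w^Ty=0$. Each condition in (1) excludes only a proper subspace of this hyperplane. So the cone contains a rational $w$ that satisfies (1) and is close enough to $W_h$ to refine it.

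By Theorem 2.3, $y\in\mathcal P_h$. But $0\in\mathcal P_h$ as well, and $W_h^Ty=0$. This contradicts (2). Hence $W_h$, which is of the form $\beta^hc+W$, has a unique minimizer. Since $W_h$ refines $c$, this base also minimizes $c$. ∎

**Corollary 3.2.** *Let $K$ be $\mathbb Q$ or a fixed finite field. Given $A$ and polynomially bounded integer weights $c$, one can find a minimum weight parity base, or decide that no parity base exists, in quasi-NC. For inputs of length $m$, the circuits have size $m^{O(\log m)}$.*

*Proof.* We may assume that $r$ is even and at most $2n$. All parity bases have the same cardinality, so we may also assume $c\ge0$. Let $a_\ell$ and $b_\ell$ be the columns of the line $\ell$, and let $M_\ell=a_\ell b_\ell^T-b_\ell a_\ell^T$. We use Lovász's identity [12]

$$\operatorname{Pf}\Big(\sum_{\ell\in L}x_\ell M_\ell\Big)=\sum_{B\text{ parity base}}\pm\det A[B]\prod_{\ell\in B}x_\ell. \tag{3}$$

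For all $W\in\mathcal W_n$ in parallel, substitute $x_\ell=\xi^{\beta^hc(\ell)+W(\ell)}$ and compute the determinant, which is the square of (3). Do the same with each single line omitted. Collect the lines whose omission removes the term of lowest degree, and keep this set if it is a parity base. Finally, output a kept set of least $c$-weight.

If $W$ is as in Theorem 3.1, the lowest term of (3) comes from one parity base. Exactly the lines of this base are collected, so the output is optimal. If no parity base exists, nothing is kept.

The polynomials have degree $n^{O(\log n)}$. After clearing denominators in the case $K=\mathbb Q$, their coefficients have polynomial length. The division-free determinant algorithm of Berkowitz [2] now gives the stated size and polylogarithmic depth. ∎

## 4. Testing optimality

The facial optimality test of [6] takes the following form for matroid parity.

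**Problem 1.** Given $A$, a parity base $B$, weights $c\in\mathbb Z^L$ written in binary, and a set $J\subseteq L$, decide whether $B$ has minimum weight among the parity bases $B'$ with $B'\cap J=B\cap J$. If it does not, find such a base of smaller weight.

**Theorem 4.1.** *Over $\mathbb Q$ or a fixed finite field, Problem 1 is in NC.*

*Proof.* Number the lines so that $L\setminus J=\{\ell_1,\dots,\ell_f\}$, and put $L_i=\{\ell_1,\dots,\ell_i\}$. Define

$$\gamma(\ell_j)=\begin{cases}\phantom{-}2^{n+1}c(\ell_j)+2^j&\text{if }\ell_j\notin B,\\-2^{n+1}c(\ell_j)+2^j&\text{if }\ell_j\in B.\end{cases}$$

Different sets have different $\gamma$-weights, and $\gamma(Y)<0$ exactly when $c(B\triangle Y)<c(B)$. Call $Y$ *improving* if $\gamma(Y)<0$ and $B\triangle Y$ is a parity base.

Run the following procedure for all $i\le f$ in parallel.

1. Let $\mathcal F_0$ consist of the subsets of $L_{i-1}$ with at most one element.
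2. For $k=0,\dots,h-2$, take as *candidates* all disjoint unions of three members of $\mathcal F_k$. Let $\mathcal F_{k+1}$ consist of $\mathcal F_0$ and of each candidate $Y$ for which $\tau(B\triangle Y)$ is not spanned by the vectors $\tau(B\triangle Y')$ of the candidates $Y'$ with $\gamma(Y')<\gamma(Y)$.
3. For each $Y\in\mathcal F_{h-1}$, check whether $Y+\ell_i$ is improving.

If an improving set $X$ is found, output $B\triangle X$. Otherwise declare $B$ optimal.

Each family has at most $D+n+1$ members. A round therefore consists of polynomially many additions, comparisons, determinants and rank computations, all of which are in NC [2, 14]. There are $O(\log n)$ rounds.

Every set reported is improving. Conversely, let $i\le f$ be the least index such that $L_i$ contains an improving set. Let $X\subseteq L_i$ be the improving set of least $\gamma$-weight. Then $\ell_i\in X$. Obtain $\gamma'$ from $\gamma$ by adding $-\gamma(X)$ to the value of $\ell_i$ and making the values of all later lines sufficiently large. Let $w=-\gamma'$ on $B$ and $w=\gamma'$ elsewhere, so that $w(B\triangle Y)-w(B)=\gamma'(Y)$.

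By the choice of $i$ and $X$, both $B$ and $B\triangle X$ are $w$-minimum parity bases. For $\emptyset\ne Y\subsetneq X$, the value $\gamma'(Y)$ is either $\gamma(Y)$ or $\gamma(Y)-\gamma(X)$, and neither is zero. So (1) holds, and $X-\ell_i$ has level $h-1$ by Theorem 2.3.

It remains to see that $\mathcal F_k$ contains every subset of $L_{i-1}$ of level $k$. This holds for $k=0$. A subset $Y$ of level $k+1$ with $|Y|\ge2$ is a candidate by induction. It is kept, because $B\triangle Y$ is leading and $\gamma'$ agrees with $\gamma$ on $L_{i-1}$. Hence $X$ is found in step 3. ∎

## Concluding remarks

### Identity testing

The family $\mathcal W_n$ does not depend on the matrix or the field. Every alternating matrix of rank at most two has the form $ab^T-ba^T$. By (3) and Theorem 3.1, a nonzero polynomial $\operatorname{Pf}(\sum_{j=1}^n x_jM_j)$ with such matrices $M_j$ stays nonzero under at least one of the substitutions $x_j=\xi^{W(\ell_j)}$, $W\in\mathcal W_n$. This is a black-box identity test of size $n^{O(\log n)}$ over every sufficiently large field.

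### Maximum cardinality

Corollary 3.2 also finds a largest set of lines with linearly independent columns. Make $r$ even by adding a zero row if necessary. Add a line of weight one for each pair of unit vectors, and give the original lines weight zero. Every independent set of original lines extends to a parity base, so an optimal base contains a largest such set. Applications of linear matroid parity whose reductions can be computed in NC therefore lie in quasi-NC. One example is finding a spanning tree in a 3-uniform hypergraph; see [13, 18] for this and others.

### Open problems

We do not obtain an NC algorithm for finding a parity base. The construction in Section 3 tries all sequences of primes, because it does not know the sets $\mathcal P_k$. Section 4 computes the corresponding sets for one given base, whereas $\mathcal P_k$ ranges over all optimal bases at once. It would also be interesting to extend Theorem 3.1 to Pfaffians with a constant term, that is, to linear delta-matroid parity.

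## References

[1] M. Agrawal, R. Gurjar, A. Korwar and N. Saxena. Hitting-sets for ROABP and sum of set-multilinear circuits. *SIAM J. Comput.* 44, 2015.

[2] S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* 18, 1984.

[3] H. L. Bodlaender, M. Cygan, S. Kratsch and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inform. and Comput.* 243, 2015.

[4] R. P. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM* 21, 1974.

[5] A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj and T. Thierauf. Bipartite matching is in NC. Preprint, 2026.

[6] F. Eisenbrand and P. Ventura. A compact linear program for testing optimality of perfect matchings. Report 573, 2002; *Oper. Res. Lett.* 31, 2003.

[7] S. Fenner, R. Gurjar and T. Thierauf. Bipartite perfect matching is in quasi-NC. *STOC*, 2016.

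[8] M. L. Fredman, J. Komlós and E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM* 31, 1984.

[9] R. Gurjar, T. Oki and R. Raj. Fractional linear matroid matching is in quasi-NC. *ESA*, 2024.

[10] R. Gurjar and T. Thierauf. Linear matroid intersection is in quasi-NC. *STOC*, 2017.

[11] S. Iwata and Y. Kobayashi. A weighted linear matroid parity algorithm. *SIAM J. Comput.* 51, 2022.

[12] L. Lovász. On determinants, matchings, and random algorithms. *FCT*, 1979.

[13] L. Lovász. Matroid matching and some applications. *J. Combin. Theory Ser. B* 28, 1980.

[14] K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica* 7, 1987.

[15] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[16] H. Narayanan, H. Saran and V. V. Vazirani. Randomized parallel algorithms for matroid union and intersection, with applications to arborescences and edge-disjoint spanning trees. *SIAM J. Comput.* 23, 1994.

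[17] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM* 64, 2017.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[19] O. Svensson and J. Tarnawski. The matching problem in general graphs is in quasi-NC. *FOCS*, 2017.

[20] M. Walter and S. Weltge. Extended formulations for radial cones. arXiv:1805.10325, 2018.
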